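# From short data records to near-optimal reduced-order models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many time-domain samples are needed to approximate a stable discrete-time single-input single-output system, at most frequencies, almost as well as its best model of order $r$ does. Neither the order nor the settling time of the system is restricted. Let $\varepsilon$ exceed the optimal $\mathcal H_\infty$ error for order $r$. We show that $N>2r$ samples of the impulse response suffice to select a stable model of order $r$ whose error is at most $(2\lambda+1)\varepsilon$ outside a fraction $(2r/N)/(1-\lambda^{-2})$ of the unit circle, for every $\lambda>1$. The fraction $2r/N$ is asymptotically sharp, including its constant, for large $r$ and experiments started at rest. One linear matrix inequality yields a model of order $2r$ with the same guarantee, and a random model of order $r$ with a weaker tail bound. These two models need not be stable. The upper bounds extend to noisy data from persistently exciting inputs, with $\varepsilon$ enlarged by an input condition number and a noise term.

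## 1 Introduction

Models of flexible structures, circuits and distributed processes often have many more states than their input-output behavior requires. When such a model is available, the limits of model reduction are well understood [4]. Optimal Hankel-norm approximation [3,9] attains the lower bound given by the Hankel singular values. The convex relaxation of Sou, Megretski and Daniel [18] addresses the $\mathcal H_\infty$ error. The guarantees of both approaches use the whole frequency response.

Often only a finite input-output record is available. Burohman, Besselink, Scherpen and Camlibel [7] used data informativity [20] to show that such a record can determine values of the transfer function, called moments, without determining the system. Their conditions concern exact data and Hankel matrices whose depth is the full order $n$. The record must therefore be longer than $n$, and minimizing the error of the resulting reduced-order model is left open. Ackermann and Gugercin [1,2] replaced $n$ by an upper bound, improved the conditioning, and obtained locally $\mathcal H_2$-optimal models. These works leave a basic question unanswered: *can the length of the record be governed by the order of the reduced model, without giving up near-optimal accuracy?*

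Other finite-data results do not settle this question. A system of order exactly $r$ is determined by $2r+1$ Markov parameters [11], but the reconstruction can be exponentially sensitive to neglected dynamics. The finite-sample bounds of [17,19] allow high-order systems and depend on the decay of the impulse response. The recent single-trajectory method of Kergus [12] has a bias governed by the slowest pole, and its exact recovery result needs a pencil of size at least $n$. Quantitative versions [5,8] of the fundamental lemma [21] involve the full order and system-dependent constants. In Padé approximation, the Nuttall–Pommerenke argument [14,16] compares with the best rational approximation outside a small set, but loses a factor exponential in the degree.

This paper answers the question for stable single-input single-output systems, with accuracy required at all but a fraction of the frequencies. There are three contributions.

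First, we prove an approximate informativity theorem. Suppose that the input is persistently exciting of order $N>2r$. Then any two models of order $r$ that explain the data up to $\varepsilon$ have moments within $4\varepsilon$ of each other outside a fraction $8r/(3N)$ of the unit circle. If $\varepsilon$ covers the optimal reduction error, multiplied by an input condition number, and the noise, then each of them is within $5\varepsilon$ of the true system outside a set of that size. Larger error factors bring the fraction down towards $2r/N$.

Second, we compute reduced-order models from one linear matrix inequality (LMI) in the data. Every solution gives a model of order $2r$ with the same guarantee. Sampling from the solution gives a model of order $r$, with an additional expected fraction of exceptional frequencies that is inversely proportional to the error factor. For exact impulse response data, a variant replaces the optimal $\mathcal H_\infty$ error by the optimal Hankel-norm error. None of these convex constructions enforces stability.

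Third, we show that $2r/N$ is the true limit. For any fixed error factor and large $r$, every method that uses $N$ samples from rest fails on a fraction $(1-o(1))2r/N$ of the frequencies for some system. Thus, for large $r$ and a large error factor, about $2r/\eta$ samples are necessary and sufficient for near-optimal reduction outside a fraction $\eta$.

Some ingredients come from elsewhere. Lemma 4 is a form of the Christoffel-function argument of Ostrovskii [15, Proposition 2.1]. Applying each of two filters to the residual of the other is an idea from adaptive denoising [10]. Our LMI is a finite-data relative of the relaxation in [18], and Gaussian sampling from a semidefinite relaxation is standard; see [13].

Section 2 formulates the problem, and Section 3 proves the informativity theorem. Section 4 constructs the models. Section 5 contains the lower bound, and Section 6 concludes.

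## 2 Problem formulation

Consider the unknown system
$$
y_t=\sum_{k\ge0}g_ku_{t-k},\qquad G(z)=\sum_{k\ge0}g_kz^{-k},
$$
with real Markov parameters $g_k$. We assume that $G$ is *stable*, that is, bounded and analytic in $|z|>1$. It need not be rational. The real input is square summable on $(-\infty,T]$, and the data are
$$
U=\begin{bmatrix}u_0&\cdots&u_T\end{bmatrix},\qquad Y=\begin{bmatrix}y_0&\cdots&y_T\end{bmatrix}+W .
$$
The noise $W$ and the input before time $0$ are unknown.

As in [7], $H_\ell(U)$ is the Hankel matrix with entries $u_{i+t}$, where $0\le i\le\ell$ and $0\le t\le T-\ell$. Throughout, $r\ge1$ is the desired order, and we assume that
$$
N:=\ell+1>2r,\qquad \operatorname{rank}H_\ell(U)=N .
$$
The data enter through the $N\times N$ matrix
$$
Z=H_\ell(Y)H_\ell(U)^\dagger ,
$$
where $\dagger$ denotes the pseudoinverse. A similar projection is used in [12].

Let $\tilde H$ extend $H_\ell(U)$ to all columns $t\le T-\ell$. We measure the quality of the experiment by
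$$
\kappa=\|\tilde H\|\,\|H_\ell(U)^\dagger\|\ge1,\qquad \nu=\|H_\ell(W)H_\ell(U)^\dagger\| ,
$$
with spectral norms. Neither number involves $G$.

An important special case is that of *impulse response data*: the values $g_0,\ldots,g_{N-1}$ are known exactly. Prepending $\ell$ zeros to the pulse and its response gives a record with $T=2\ell$ in which $H_\ell(U)$ is a permutation matrix. Then $\kappa=1$, $\nu=0$, and $Z$ is the lower triangular Toeplitz matrix with entries $g_{i-j}$.

### 2.1 Systems that explain the data approximately

Let $\mathbb T$ be the unit circle and $m$ its normalized arc length. We write $\|f\|$ for the $L^2(m)$ norm of a function, and identify polynomials with their rows of coefficients. With $\gamma(\sigma)=[1\ \ \sigma\ \cdots\ \sigma^\ell]^\top$, a polynomial of degree at most $\ell$ satisfies
$$
f(\sigma)=f\gamma(\sigma),\qquad |f(\sigma)|\le\sqrt N\,\|f\|\quad(\sigma\in\mathbb T).\tag{1}
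$$

A *system of order $r$* is a pair $(P,Q)$ of real polynomials with $\deg P=r\ge\deg Q$. It represents $P(z)y=Q(z)u$, where $z$ is the forward shift. Common factors are allowed, so lower orders are included. The system is stable if all zeros of $P$ lie in the open unit disc. Our benchmark is
$$
\varepsilon_r(G)=\inf\{\|G-Q/P\|_\infty:\ (P,Q)\text{ stable of order }r\}.
$$

For $\deg f\le r$, let $C(f)$ be the $(N-r)\times N$ matrix with rows $f,zf,\ldots,z^{\ell-r}f$. Thus $c\,C(f)$ is the product $cf$ whenever $\deg c\le\ell-r$, and $C(f)$ has full row rank if $f\ne0$. Put
$$
R(P,Q)=C(P)Z-C(Q).
$$
This matrix vanishes if $(P,Q)$ can generate the data exactly.

**Definition 1.** A system $(P,Q)$ of order $r$ *explains the data up to $\varepsilon$* if
$$
R(P,Q)R(P,Q)^\top\preceq\varepsilon^2C(P)C(P)^\top.\tag{2}
$$
The set of these systems is denoted by $\Sigma^\varepsilon_{U,Y}$.

The true system usually has too high an order to belong to this set. Its good approximants do belong to it.

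**Proposition 2.** *Suppose that*
$$
\varepsilon>\kappa\,\varepsilon_r(G)+\nu.\tag{3}
$$
*Then there are $\varepsilon'<\varepsilon$ and a stable $(P,Q)\in\Sigma^{\varepsilon'}_{U,Y}$ with $\|G-Q/P\|_\infty<\varepsilon$.*

*Proof.* Choose a stable $(P,Q)$ such that $\Delta=G-Q/P$ satisfies $\varepsilon':=\kappa\|\Delta\|_\infty+\nu<\varepsilon$. Write $Y=Y^\circ+D+W$, where $Y^\circ$ and $D$ are the responses of $Q/P$ and $\Delta$ to the entire input, restricted to $[0,T]$. The difference equation gives $C(P)H_\ell(Y^\circ)=C(Q)H_\ell(U)$. Hence
$$
R(P,Q)=C(P)\big(H_\ell(D)+H_\ell(W)\big)H_\ell(U)^\dagger .
$$
For any row $f$, time invariance shows that $fH_\ell(D)$ is a segment of the response of $\Delta$ to the signal $f\tilde H$. By causality, $\|fH_\ell(D)\|\le\|\Delta\|_\infty\|f\tilde H\|$. The matrix multiplying $C(P)$ therefore has norm at most $\varepsilon'$. ∎

### 2.2 Informativity problem for approximate moment matching

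If $P(\sigma)\ne0$, the $0$-th moment of $(P,Q)$ at $\sigma$ is $Q(\sigma)/P(\sigma)$. In [7], all explaining systems must share this moment at a prescribed point. For $\varepsilon>0$, even approximate agreement at a prescribed point can fail. For instance, let $Z=0$ and $r=1$. For small $\alpha>0$, all systems $\alpha/(z-\rho)$ with $0\le\rho<1$ satisfy (2), while their moments at $1$ are unbounded.

We therefore count the interpolation points at which matching fails.

**Definition 3.** The *mismatch fraction* of two functions $G_1,G_2$ at level $s$ is
$$
\mu(G_1,G_2;s)=m\{\sigma\in\mathbb T:\ |G_1(\sigma)-G_2(\sigma)|>s\}.
$$

**Problem 1.** Bound the mismatch fraction between $G$ and the members of $\Sigma^\varepsilon_{U,Y}$ at a level proportional to $\varepsilon$, uniformly in $G$.

**Problem 2.** Compute a reduced-order model with such a bound by convex optimization.

**Problem 3.** Find the smallest mismatch fraction that any method can guarantee from $N$ samples.

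The answers involve the quantity
$$
\eta_\lambda=\frac{1}{1-\lambda^{-2}}\cdot\frac{2r}{N},\qquad\lambda>1 .
$$

## 3 Data informativity for approximate interpolation

The first lemma shows that, at most points of $\mathbb T$, a polynomial of low degree has a multiple that is nearly extremal in (1). The location of its zeros plays no role.

**Lemma 4.** *Let $A\ne0$ be a polynomial of degree at most $2r$. There is a continuous function $\chi:\mathbb T\to[0,1]$ with*
$$
m\{\chi<\lambda^{-2}\}\le\eta_\lambda\quad\text{for all }\lambda>1\tag{4}
$$
*and the following property. Whenever $\chi(\sigma)>0$, there is a complex polynomial $a_\sigma=c_\sigma A$ with $\deg c_\sigma\le\ell-2r$ such that*
$$
a_\sigma(\sigma)=1,\qquad N\|a_\sigma\|^2=1/\chi(\sigma).\tag{5}
$$
*Moreover,*
$$
\int_{\{\chi>0\}}N\chi(\sigma)^2|a_\sigma(z)|^2\,dm(\sigma)\le1\qquad(z\in\mathbb T).\tag{6}
$$

*Proof.* The space $\{cA:\deg c\le\ell-2r\}$ has dimension $N-2r$. Take an orthonormal basis $(f_k)$ of it, and define
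$$
K(z,\sigma)=\sum_kf_k(z)\overline{f_k(\sigma)},\qquad\chi(\sigma)=K(\sigma,\sigma)/N .
$$
Bessel's inequality gives $K(\sigma,\sigma)\le\|\gamma(\sigma)\|^2=N$, so $0\le\chi\le1$. Also $\int(1-\chi)\,dm=2r/N$. Markov's inequality for $1-\chi$ gives (4).

Set $a_\sigma=K(\cdot,\sigma)/K(\sigma,\sigma)$. Then (5) follows from $\|K(\cdot,\sigma)\|^2=K(\sigma,\sigma)$. The integral in (6) is at most $N^{-1}\int|K(z,\sigma)|^2dm(\sigma)=\chi(z)$. ∎

The next lemma compares an explaining system with a family that satisfies (2) only after summation. This generality will permit convex computation.

**Lemma 5.** *Let $(P,Q)\in\Sigma^\varepsilon_{U,Y}$. Let $(P_i,Q_i)$ be finitely many pairs of real polynomials of degree at most $r$, with not all $P_i$ zero, such that*
$$
\sum_iR(P_i,Q_i)R(P_i,Q_i)^\top\preceq\varepsilon^2\sum_iC(P_i)C(P_i)^\top.\tag{7}
$$
*For every $\lambda>1$, outside a subset of $\mathbb T$ of measure at most $\eta_\lambda$, we have $P(\sigma)\neq0$, $\sum_i|P_i(\sigma)|^2>0$, and*
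$$
\sum_i\Big|P_i(\sigma)\frac{Q(\sigma)}{P(\sigma)}-Q_i(\sigma)\Big|^2\le(2\lambda\varepsilon)^2\sum_i|P_i(\sigma)|^2.\tag{8}
$$

*Proof.* By the Fejér–Riesz theorem, there is a real polynomial $\omega\ne0$ of degree at most $r$ with $|\omega|^2=\sum_i|P_i|^2$ on $\mathbb T$. Apply Lemma 4 to $A=P\omega$. Fix $\sigma$ with $\chi(\sigma)\ge\lambda^{-2}$ and write $c=c_\sigma$. Since $c(\sigma)P(\sigma)\omega(\sigma)=1$, neither $P$ nor $\omega$ vanishes at $\sigma$.

The polynomials $cP_i$ and $cP$ have degree at most $\ell-r$. We can thus define
$$
\begin{aligned}
\alpha_i&=(cP_i)\,R(P,Q)\,\gamma(\sigma)=(cP_iP)Z\gamma(\sigma)-(cP_iQ)(\sigma),\\
\beta_i&=(cP)\,R(P_i,Q_i)\,\gamma(\sigma)=(cPP_i)Z\gamma(\sigma)-(cPQ_i)(\sigma).
\end{aligned}
$$
The terms containing the data cancel in the difference:
$$
\beta_i-\alpha_i=\frac1{\omega(\sigma)}\Big(P_i(\sigma)\frac{Q(\sigma)}{P(\sigma)}-Q_i(\sigma)\Big).\tag{9}
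$$

Inequalities between real symmetric matrices also hold on complex vectors. Apply (2) to each row $cP_i$, and apply (7) to the row $cP$. Together with (1), this bounds both $\sum_i|\alpha_i|^2$ and $\sum_i|\beta_i|^2$ by
$$
N\varepsilon^2\sum_i\|cPP_i\|^2=N\varepsilon^2\|cP\omega\|^2=\frac{\varepsilon^2}{\chi(\sigma)}\le\lambda^2\varepsilon^2 .
$$
Now (8) follows from (9) and the triangle inequality. The measure bound is (4). ∎

This solves Problem 1.

**Theorem 6.** *Let $H_\ell(U)$ have full row rank $N>2r$, and let $\lambda>1$.*

1. *Any two systems in $\Sigma^\varepsilon_{U,Y}$ satisfy $\mu(Q_1/P_1,Q_2/P_2;2\lambda\varepsilon)\le\eta_\lambda$.*
2. *If $\varepsilon>\kappa\varepsilon_r(G)+\nu$, then $\Sigma^\varepsilon_{U,Y}$ contains a stable system, and every $(\hat P,\hat Q)\in\Sigma^\varepsilon_{U,Y}$ satisfies*
$$
\mu\big(\hat Q/\hat P,\,G;\,(2\lambda+1)\varepsilon\big)\le\eta_\lambda .
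$$

*Proof.* The first statement is Lemma 5 for a family with one member. For the second, apply the first to $(\hat P,\hat Q)$ and the system from Proposition 2. The latter is within $\varepsilon$ of $G$ almost everywhere on $\mathbb T$. ∎

For $\lambda=2$, the error is at most $5\varepsilon$ outside a fraction $8r/(3N)$. The theorem has content as soon as $N=2r+1$, because then $\eta_\lambda<1$ for large $\lambda$. In particular, taking $\varepsilon=0$ in the first statement recovers the classical uniqueness of a transfer function of order $r$ under excitation of order $2r+1$.

**Remark 7.** Other properties can be imposed in the same way as stability. Suppose that a class of stable systems of order $r$, such as the passive ones, contains a system with $\kappa\|G-Q/P\|_\infty+\nu<\varepsilon$. By the proof of Proposition 2, the class meets $\Sigma^\varepsilon_{U,Y}$, and Theorem 6 applies to every member of the intersection. Finding one is in general a nonconvex problem.

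## 4 Reduced-order models by convex optimization

### 4.1 Models from input-output data

Collect the coefficients of $P$ and $Q$ in a row $x=[p_0\cdots p_r\ \ q_0\cdots q_r]$. Write
$$
C(P)=\sum_jx_jC_j,\qquad R(P,Q)=\sum_jx_jR_j ,
$$
where the matrices $C_j$ and $R_j$ are known from the data. Replacing $x^\top x$ in (2) by a real symmetric matrix $S$ of size $2r+2$ leads to the LMI
$$
S\succ0,\qquad\sum_{j,k}S_{jk}\big(\varepsilon^2C_jC_k^\top-R_jR_k^\top\big)\succ0.\tag{10}
$$
Its solution set is open. We may therefore assume that the entry of $S$ indexed by $(p_0,p_r)$ is nonzero.

A solution defines two models. For the first, factor $S=\sum_i(x^{(i)})^\top x^{(i)}$, let $(P_i,Q_i)$ have coefficients $x^{(i)}$, and set
$$
\hat G_{2r}(z)=\frac{\sum_iQ_i(z)\,z^rP_i(1/z)}{\sum_iP_i(z)\,z^rP_i(1/z)}.\tag{11}
$$
The coefficient of $z^{2r}$ in the denominator is the entry just mentioned, so (11) is a system of order $2r$.

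For the second, draw the coefficients of $(\hat P,\hat Q)$ from the centered Gaussian distribution with covariance $S$, and set
$$
\hat G_r=\hat Q/\hat P.\tag{12}
$$
This is almost surely a system of order $r$. The following result solves Problem 2.

**Theorem 8.** *Let $H_\ell(U)$ have full row rank $N>2r$, and let $\varepsilon>\kappa\varepsilon_r(G)+\nu$. Then (10) is feasible. For every solution, every $\lambda>1$ and every $\tau>0$,*
$$
\mu\big(\hat G_{2r},G;(2\lambda+1)\varepsilon\big)\le\eta_\lambda,
\qquad
\mathbb E\,\mu\big(\hat G_r,G;\tau\varepsilon\big)\le\eta_\lambda+\frac{4\lambda+2}{\tau}.
$$

*Proof.* Take $(P,Q)$ and $\varepsilon'$ from Proposition 2, and let $x$ be the row of coefficients of $(P,Q)$. For $S=x^\top x$, the sum in (10) is at least $(\varepsilon^2-\varepsilon'^2)C(P)C(P)^\top\succ0$. Adding a small positive multiple of the identity to $S$ gives a solution.

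Now let $S$ be any solution. Its factors $(P_i,Q_i)$ satisfy (7). Lemma 5 and the bound $\|G-Q/P\|_\infty<\varepsilon$ give
$$
\sum_i|P_i(\sigma)G(\sigma)-Q_i(\sigma)|^2\le(2\lambda+1)^2\varepsilon^2\sum_i|P_i(\sigma)|^2\tag{13}
$$
outside a set $\mathcal E$ with $m(\mathcal E)\le\eta_\lambda$. On $\mathbb T$ we have
$$
G-\hat G_{2r}=\frac{\sum_i(P_iG-Q_i)\overline{P_i}}{\sum_i|P_i|^2}.
$$
The first bound follows from (13) and the Cauchy–Schwarz inequality.

The two sums in (13) equal $\mathbb E|\hat P(\sigma)G(\sigma)-\hat Q(\sigma)|^2$ and $\mathbb E|\hat P(\sigma)|^2$. For $\sigma\notin\mathcal E$, Lemma A.1 in the appendix therefore gives
$$
\operatorname{Prob}\big(|\hat G_r(\sigma)-G(\sigma)|>\tau\varepsilon\big)\le2(2\lambda+1)/\tau .
$$
Integration over $\sigma$ proves the second bound. ∎

**Remark 9.** The numbers $\varepsilon_r(G)$, $\kappa$ and $\nu$ need not be known. A solution of (10) remains a solution when $\varepsilon$ increases, so bisection approximates the infimum $\varepsilon^*$ of the feasible levels. Theorem 8 gives $\varepsilon^*\le\kappa\varepsilon_r(G)+\nu$. A solution found at level $\hat\varepsilon$ satisfies its conclusions for all $\varepsilon>\max\{\hat\varepsilon,\kappa\varepsilon_r(G)+\nu\}$. For impulse response data, $\varepsilon^*$ is also a certified lower bound on the optimal reduction error.

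**Example 10.** Consider a structure with infinitely many modes,
$$
G=\sum_{k\ge1}2^{-k}G_k ,
$$
where each $G_k$ is stable of order two and $\|G_k\|_\infty\le1$. The resonance frequencies are arbitrary, and the damping may be arbitrarily light. Since $\varepsilon_{40}(G)\le2^{-20}$, we can take $r=40$ and $\varepsilon=10^{-6}$. From $N=2200$ samples of the impulse response, (11) gives a model of order $80$ whose error is at most $5\cdot10^{-6}$ at more than $95\%$ of the frequencies. This remains true if the dominant modes have hardly decayed by the end of the record.

### 4.2 Comparison with optimal Hankel-norm approximation

Let $h_r(G)\le\varepsilon_r(G)$ be the infimum of the Hankel norm of $G-Q/P$ over stable systems of order $r$. For rational $G$, it is the $(r+1)$-th Hankel singular value [3,9]. With impulse response data, this smaller benchmark can also be used.

Let $\mathcal X$ be the real vector space of pairs $(P,E)$ with the following properties:

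- $P$ is a real polynomial of degree at most $r$.
- $E$ is a real Laurent polynomial with powers between $z^{-3\ell}$ and $z^{3\ell}$.
- The coefficients of $z^{-1},\ldots,z^{-(\ell-r)}$ in $E$ and $PG$ coincide.

This space depends only on $g_0,\ldots,g_\ell$. We seek a positive definite covariance for a centered Gaussian element $(\hat P,\hat E)$ of $\mathcal X$ such that
$$
\mathbb E|\hat E(\sigma)|^2<\varepsilon^2\,\mathbb E|\hat P(\sigma)|^2\qquad(\sigma\in\mathbb T).\tag{14}
$$
This requires positivity of a trigonometric polynomial that is linear in the covariance. It is thus again a semidefinite feasibility problem.

Given a solution, choose a real polynomial $\omega$ of degree at most $r$ with $|\omega|^2=\mathbb E|\hat P|^2$ on $\mathbb T$. Let $[\cdot]_+$ and $[\cdot]_-$ retain the nonnegative and the negative powers of $z$ in a Fourier series, respectively. Define
$$
\hat\Delta=[\hat E/\omega]_-,\qquad\hat Q=[\hat PG-\omega\hat\Delta]_+ .
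$$
Then $\hat Q$ is a real polynomial of degree at most $r$. It is linear in $(\hat P,\hat E)$ and computable from the data.

**Theorem 11.** *Consider impulse response data with $N>2r$, and let $\varepsilon>3h_r(G)$. Then (14) is feasible. For every solution, $(\hat P,\hat Q)$ is almost surely a system of order $r$, and for all $\lambda>1$ and $\tau>0$,*
$$
\mathbb E\,\mu(\hat Q/\hat P,G;\tau\varepsilon)\le\eta_\lambda+4\lambda^2/\tau .
$$

*Proof.* Choose a stable $(P,Q)$ such that $\Delta=G-Q/P$ has Hankel norm less than $\varepsilon/3$. Adjust the feedthrough so that $\Delta(\infty)=0$. Nehari's theorem [6] gives a function $\Phi$ with $[\Phi]_-=\Delta$ and $\|\Phi\|_\infty<\varepsilon/3$. By symmetrization, its Fourier coefficients can be taken real. In particular, $\|\Delta\|<\varepsilon/3$.

Let $\Phi_k$ be the Fejér mean of $\Phi$ with weights $\max\{1-|t|/k,0\}$, and put $V=2\Phi_{2\ell}-\Phi_\ell$. Then $\|V\|_\infty<\varepsilon$, and $V$ has the same coefficients as $\Phi$ for $|t|\le\ell$. Hence $(P,PV)\in\mathcal X$, and $|PV|<\varepsilon|P|$ on $\mathbb T$. Adding a small positive multiple of the identity to the corresponding rank-one covariance solves (14).

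Now take any solution. Its covariance is positive definite, so $\deg\hat P=r$ almost surely. Condition (14) gives $\mathbb E\|\hat\Delta\|^2\le\varepsilon^2$. Since $[\omega\hat\Delta]_-=[\hat E]_-$, the definition of $\mathcal X$ yields
$$
\hat PG-\omega\hat\Delta=\hat Q+O(z^{-(\ell-r+1)}).
$$
Apply Lemma 4 to $A=P\omega$. For $\chi(\sigma)>0$, multiply the last identity by $c_\sigma P$, and multiply $PG-P\Delta=Q$ by $c_\sigma\hat P$. Taking polynomial parts and subtracting gives
$$
c_\sigma(\hat PQ-P\hat Q)=[a_\sigma\hat\Delta]_+-[c_\sigma P\hat P\Delta]_+ .
$$
Both terms on the right have degree at most $\ell$, and $\mathbb E\|c_\sigma P\hat P\Delta\|^2=\|a_\sigma\Delta\|^2$. Define
$$
e(\sigma)=\frac{\big(\mathbb E|\hat P(\sigma)G(\sigma)-\hat Q(\sigma)|^2\big)^{1/2}}{|\omega(\sigma)|}.
$$
Evaluating at $\sigma$, and using (1) and $a_\sigma(\sigma)=1$, we obtain
$$
e(\sigma)\le\sqrt N\big(\mathbb E\|a_\sigma\hat\Delta\|^2\big)^{1/2}+\sqrt N\,\|a_\sigma\Delta\|+|\Delta(\sigma)| .
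$$
By (6) and Fubini's theorem,
$$
\|\chi e\|\le(\mathbb E\|\hat\Delta\|^2)^{1/2}+2\|\Delta\|\le2\varepsilon .
$$
Lemma A.1 bounds the probability of a mismatch at $\sigma$ by $2e(\sigma)/(\tau\varepsilon)$. The integral of this bound over $\{\chi\ge\lambda^{-2}\}$ is at most $4\lambda^2/\tau$. The remaining points have measure at most $\eta_\lambda$. ∎

## 5 The number of samples needed for model reduction

We now show that the exceptional frequencies are unavoidable and that $2r/N$ has the correct constant. The lower bound allows estimates of any order, rational or not.

**Theorem 12.** *For every $\tau\ge1$ and $\delta\in(0,1)$, there is an $r_0$ with the following property. For all $r\ge r_0$, $N>2r$ and $\varepsilon>0$, there are stable real rational functions $G_0,\ldots,G_{K-1}$ that have the same first $N$ Markov parameters, satisfy $\varepsilon_r(G_j)<\varepsilon$, and obey*
$$
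\frac1K\sum_{j=0}^{K-1}\mu(\hat G,G_j;\tau\varepsilon)\ge(1-\delta)\frac{2r}N
$$
*for every measurable function $\hat G$ on $\mathbb T$.*

*Proof.* Take an integer $K\ge2/\delta$ and put $\beta=\delta/20$. Choose $\theta\in(0,1/20]$ so small that
$$
\frac1{144\theta}-1>2\tau K .
$$
For $r\ge r_0(\beta,\theta)$, Lemma A.2 gives a stable $F$ of order $r$, a polynomial $\Delta$ in $z^{-1}$, and an arc $\mathcal A$ with $m(\mathcal A)\ge(1-4\beta)2r/N$, such that
$$
F^2-\Delta=O(z^{-N}),\qquad\|\Delta\|_\infty\le9\theta,\qquad|F|\ge\tfrac14\ \text{ on }\mathcal A .
$$
Put $s=\varepsilon/(9K\theta)$ and define, for $\Lambda>0$,
$$
G_j=\Lambda F+js(F^2-\Delta).
$$
These functions share their first $N$ Markov parameters.

For large $\Lambda$, the feedback interconnection
$$
\frac{\Lambda F}{1-jsF/\Lambda}
$$
is stable and has order at most $r$. It differs from $\Lambda F+jsF^2$ by $O(1/\Lambda)$ in the $\mathcal H_\infty$ norm. Since $js\|\Delta\|_\infty\le(1-1/K)\varepsilon$, we have $\varepsilon_r(G_j)<\varepsilon$ for all $j$ once $\Lambda$ is large enough.

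On $\mathcal A$, distinct indices $i$ and $j$ give
$$
|G_i-G_j|\ge s\big(\tfrac1{16}-9\theta\big)>2\tau\varepsilon .
$$
At each point of $\mathcal A$, the function $\hat G$ is therefore within $\tau\varepsilon$ of at most one $G_j$. The average mismatch fraction is at least $(1-1/K)\,m(\mathcal A)\ge(1-\delta)2r/N$. ∎

Started at rest, the systems $G_j$ produce identical outputs during the first $N$ steps, whatever the input. The bound thus applies to adaptive inputs, to repeated experiments of length $N$, and, in expectation, to randomized methods. The construction uses gains that are large relative to $\varepsilon$, so it concerns reduction to high relative accuracy.

To answer Problem 3, define
$$
\eta^*(r,N,\tau)=\inf_{\hat G}\ \sup_{G:\ \varepsilon_r(G)<\varepsilon}\ \mathbb E\,\mu(\hat G,G;\tau\varepsilon).
$$
The infimum ranges over all methods that are given $r$ and $\varepsilon$ and observe $N$ exact samples of an experiment started at rest. By scaling, $\eta^*$ does not depend on $\varepsilon$.

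**Corollary 13.** *Let $\tau>3$ and $\delta\in(0,1)$. For all $r\ge r_0(\tau,\delta)$ and $N>2r$,*
$$
(1-\delta)\frac{2r}N\ \le\ \eta^*(r,N,\tau)\ \le\ \Big(1-\frac4{(\tau-1)^2}\Big)^{-1}\frac{2r}N .
$$
*The upper bound is achieved from a pulse experiment, both by a stable model of order $r$ and by the convex construction (11).*

*Proof.* The lower bound is Theorem 12. For the upper bound, apply Theorems 6 and 8 to impulse response data with $\lambda=(\tau-1)/2$. ∎

## 6 Conclusion

For stable single-input single-output systems, the record length needed for near-optimal reduction at most frequencies is set by the reduced order. From $N$ samples of the impulse response, the moments can be matched to within a constant multiple of the optimal error outside a fraction close to $2r/N$ of the unit circle. For large $r$, no method based on $N$ samples from rest can guarantee an essentially smaller fraction. One LMI attains the upper bound with order $2r$, and attains a probabilistic version with order $r$.

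Two questions remain open. A stable model of order $r$ with the same guarantee can be selected from the data, but we have no convex method for finding it. It is also unknown whether the convex construction can preserve the McMillan degree for systems with several inputs and outputs.

## Appendix A Auxiliary results

**Lemma A.1.** *Let $\xi_1,\xi_2$ be complex-valued linear functions of a centered real Gaussian vector, with $\mathbb E|\xi_2|^2>0$. For $t>0$,*
$$
\operatorname{Prob}(|\xi_1|>t|\xi_2|)\le\frac2t\Big(\frac{\mathbb E|\xi_1|^2}{\mathbb E|\xi_2|^2}\Big)^{1/2}.
$$

*Proof.* The case $\xi_1=0$ is trivial. Otherwise, scale both second moments to one. We may assume $t\ge2$.

The real or the imaginary part of $\xi_2$ has variance at least $1/2$. Normalizing that part gives a standard Gaussian variable $v$ with $|\xi_2|\ge|v|/\sqrt2$. Write $\xi_1=\alpha v+\xi'$, where $\xi'$ is independent of $v$ and $\mathbb E|\xi'|^2=1-|\alpha|^2$.

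With $s=t/\sqrt2$, the event $|\xi_1|>t|\xi_2|$ implies $|v|<|\xi'|/(s-|\alpha|)$. Conditioning on $\xi'$ bounds its probability by
$$
\sqrt{\frac2\pi}\,\frac{\sqrt{1-|\alpha|^2}}{s-|\alpha|}\le\frac1{\sqrt{s^2-1}}\le\frac2t .
$$
The first inequality uses $(s-|\alpha|)^2-(1-|\alpha|^2)(s^2-1)=(1-s|\alpha|)^2\ge0$. ∎

**Lemma A.2.** *Let $\beta,\theta\in(0,1/20]$. There is an $r_0$ such that, for all $r\ge r_0$ and $N>2r$, there exist a stable system $F$ of order $r$, a real polynomial $\Delta$ in $z^{-1}$, and an arc $\mathcal A\subset\mathbb T$ with*
$$
F^2-\Delta=O(z^{-N}),\quad\|\Delta\|_\infty\le9\theta,\quad|F|\ge\tfrac14\text{ on }\mathcal A,\quad m(\mathcal A)\ge(1-4\beta)\frac{2r}N .
$$

*Proof.* We construct a periodic band-limited pulse that arrives just after time $N/2$. Fix an integer $k$ with $(1-\beta^2)^k\le\beta\theta$, and set
$$
n=\lceil N/2\rceil,\quad b=\lceil\beta n\rceil,\quad L=n+2b+1,\quad t_0=n+b,\quad J=\lfloor(r-1)/2\rfloor-k .
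$$
Note that $r<n<L$. For sufficiently large $r_0(\beta,\theta)$,
$$
L\le(1+3\beta)N/2\le2n,\qquad\pi b/L\le\tfrac15,\qquad2(J-k)+1\ge(1-\beta)r.\tag{15}
$$

Let $\zeta=e^{2\pi\mathrm i/L}$, and define the real $L$-periodic sequence
$$
f_t=\cos^{2k}\!\Big(\frac{\pi(t-t_0)}L\Big)\,\frac1L\sum_{|j|\le J}\zeta^{j(t-t_0)}
=\frac1L\sum_{|j|\le J+k}\alpha_j\zeta^{j(t-t_0)} .
$$
The binomial expansion of the cosine power shows that $0\le\alpha_j\le1$, with $\alpha_j=1$ for $|j|\le J-k$. There are at most $r$ frequencies in the last sum. Hence
$$
F_0(z)=\sum_{t\ge0}f_tz^{-t}=\frac{f(z)}{1-z^{-L}},\qquad f(z)=\sum_{t=0}^{L-1}f_tz^{-t},
$$
is real rational of order at most $r$.

*The initial segment is small.* For $0\le t<n$, the distance from $t-t_0$ to $L\mathbb Z$ is at least $b+1$. Thus $|\sin(\pi(t-t_0)/L)|\ge2(b+1)/L\ge\beta$. Summing the geometric series in the definition of $f_t$ gives
$$
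|f_t|\le\frac{(1-\beta^2)^k}{L\beta}\le\frac\theta L .
$$
Consequently, $d(z)=\sum_{t=0}^{n-1}f_tz^{-t}$ satisfies $\|d\|_\infty\le\theta$.

*The response is large on an arc.* Write $f=d+z^{-t_0}\psi$, where $\psi$ is a trigonometric polynomial of degree at most $b$. Discrete Fourier inversion gives $\zeta^{jt_0}f(\zeta^j)=\alpha_j$, with $\alpha_j=0$ for the remaining indices modulo $L$. Therefore $|\psi(\zeta^j)-\alpha_j|\le\theta$.

By Bernstein's inequality, the angular derivative of $\psi$ is bounded by $b\|\psi\|_\infty$. By (15), $\psi$ thus differs from its value at the nearest $\zeta^j$ by at most $\|\psi\|_\infty/5$. It follows that $\|\psi\|_\infty\le\frac54(1+\theta)<\frac32$ and $\|f\|_\infty<2$. On the arc
$$
\mathcal A=\{e^{\mathrm i\varphi}:\ |\varphi|\le(2(J-k)+1)\pi/L\}
$$
we obtain $|f|\ge1-2\theta-\frac3{10}>\frac12$. By (15),
$$
m(\mathcal A)\ge\frac{1-\beta}{1+3\beta}\cdot\frac{2r}N\ge(1-4\beta)\frac{2r}N .
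$$

*The square is small up to time $N$.* We have $(F_0-d)^2=O(z^{-2n})$ and $F_0=(1+z^{-L})f+O(z^{-2L})$. Since $2L\ge2n\ge N$,
$$
F_0^2=\Delta_0+O(z^{-N}),\qquad\Delta_0=d\,\big(2(1+z^{-L})f-d\big).
$$
Moreover, $\|\Delta_0\|_\infty\le\theta(8+\theta)\le9\theta$.

Finally, set $F(z)=F_0(z/\rho)$ and $\Delta(z)=\Delta_0(z/\rho)$ with $0<\rho<1$. Then $F$ is stable and $F^2-\Delta=O(z^{-N})$. The maximum principle gives $\|\Delta\|_\infty\le9\theta$. For $\rho$ close enough to one, $|F(\sigma)|\ge|f(\sigma/\rho)|/2\ge1/4$ on $\mathcal A$. ∎
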